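\documentclass[a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{graphicx}
\usepackage{xspace}
\usepackage[colorlinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\maxcl}{\textsc{Max Closed $k$-Influence}\xspace}
\newcommand{\maxop}{\textsc{Max Open $k$-Influence}\xspace}
\newcommand{\TSS}{\textsc{Target Set Selection}\xspace}
\newcommand{\GT}{\textsc{Grid Tiling}\xspace}
\DeclareMathOperator{\thr}{thr}
\DeclareMathOperator{\cl}{cl}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\fpt}{\mathsf{FPT}}
\newcommand{\wone}{\mathsf{W[1]}}
\newcommand{\wP}{\mathsf{W[P]}}

\newcommand{\problemopt}[3]{\par\vspace{1mm}\noindent\fbox{%
\begin{minipage}{0.96\textwidth}#1\\ \textbf{Input:} #2\\ \textbf{Output:} #3
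\end{minipage}}\par\vspace{1mm}}

\begin{document}

\title{Approximating the Spread of Influence in Minor-Free Networks with a Bounded Number of Extra Seeds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the spread of influence under deterministic thresholds: starting from a set of seeds, each vertex~$v$ turns active once $\thr(v)$ of its neighbors are.
On general graphs, the problems of activating many vertices and of activating all vertices resist approximation even in fpt-time.
We show that excluding any fixed minor changes this, for arbitrary thresholds, if the number of seeds may grow by a function of the budget~$k$ alone.
On such graphs, one can find in polynomial time $2^{O(k^2)}\log(1/\varepsilon)$ seeds that activate at least $1-\varepsilon$ times as many vertices as the best $k$ seeds.
If $k$ seeds can activate the whole graph, then one can find in polynomial time $2^{O(k^2)}$ seeds that do so.
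The extra seeds are needed: with $k$ seeds and general thresholds, there is no $n^{1-\varepsilon}$-approximation in fpt-time on planar graphs unless $\fpt=\wone$.
Moreover, neither algorithm extends to $1$-planar graphs, with any computable bound on the seeds and in fpt-time, unless $\fpt=\wP$.
\end{abstract}

\section{Introduction}

Threshold processes describe how a behavior spreads through a network whose members adopt it once enough of their contacts have.
Kempe \emph{et al.}~\cite{KKT} posed the algorithmic question of choosing the initial adopters, or \emph{seeds}.
They obtained a constant-factor approximation when the thresholds are uniformly random, because the expected spread is then submodular.

When the thresholds are fixed and given, submodularity is lost and the known results are mostly negative.
Chen~\cite{Chen} proved strong inapproximability for \TSS, which asks for the fewest seeds that activate the whole graph.
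Bazgan \emph{et al.}~\cite{BCNS1} asked whether fpt-time helps to approximate the spread of $k$ seeds.
They showed that it does when each threshold equals the degree, but that for majority thresholds or thresholds at most two the ratio $n^{1-\varepsilon}$ is out of reach unless $\fpt=\mathsf{W[2]}$.
Building on a theorem of Marx~\cite{Marx13}, they later showed that \TSS has no fpt-time approximation within any computable function of the optimum unless $\fpt=\wP$~\cite{BCNS2}.

One may restrict the network instead of the thresholds.
On graphs of treewidth~$w$, the problems are solvable in time $n^{O(w)}$~\cite{BHLN}, and \TSS has a polynomial-time $(w+1)$-approximation, given a tree decomposition~\cite{ER}; see~\cite{CL} for a trade-off between the two.
For planar graphs this gives the ratio $O(\sqrt n)$, as it did earlier for power domination~\cite{AS}.
Feige and Kogan~\cite{FK} obtained approximation algorithms for special families of thresholds, using that a small optimum then forces small width.
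No such argument is available for arbitrary thresholds, since one seed can activate a huge grid.
On planar graphs, \TSS is $\mathsf{NP}$-hard (see~\cite{DKS}) and remains hard when parameterized by outerplanarity~\cite{BS}.
We know of no earlier polynomial-time or fpt-time algorithm for planar graphs and arbitrary thresholds whose guarantee is independent of~$n$.

\paragraph{Our results}
We give such algorithms for every class of graphs that excludes a fixed minor.
Let $\opt_k$ be the largest number of vertices that $k$ seeds can activate, seeds included.
In polynomial time we find
\begin{itemize}
\item $2^{O(k^2)}\log(1/\varepsilon)$ seeds that activate at least $(1-\varepsilon)\opt_k$ vertices (Theorem~\ref{th:max}), and
\item a target set of size $2^{O(\tau^2)}$, where $\tau$ is the minimum size (Theorem~\ref{th:tss}).
\end{itemize}
The hidden constants and the degree of the polynomial depend only on the excluded minor.
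Both algorithms come from a covering theorem (Theorem~\ref{th:cover}).
It provides a polynomial list of small seed sets such that everything activated by any $k$ seeds lies in the union of what a bounded number of listed sets activate \emph{separately}.
This reduces the problems to ordinary coverage problems.

Two lower bounds delimit these results.
Without extra seeds, the $n^{1-\varepsilon}$-inapproximability of~\cite{BCNS1} holds already on planar graphs, for general thresholds and assuming $\fpt\ne\wone$ (Theorem~\ref{th:planar}).
With extra seeds, allowing one crossing per edge restores the hardness, assuming $\fpt\ne\wP$ (Theorem~\ref{th:oneplanar}).
In particular, if $\fpt\neq\wP$, then \TSS on a minor-closed class is approximable in fpt-time within a computable function of the optimum if and only if the class misses some graph.
Table~\ref{tab:results} gives an overview.

\begin{table}[t]
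\centering
\resizebox{\textwidth}{!}{
\begin{tabular}{|l|c|c|c|}
\hline
 & \multicolumn{2}{c|}{\maxcl} & \TSS \\ \hline
Graph class & $k$ seeds & $f(k)$ seeds & \\ \hline
Bounded treewidth & exact \cite{BHLN} & exact \cite{BHLN} & exact \cite{BHLN} \\ \hline
Planar; $H$-minor-free, $H$ nonplanar & no $n^{1-\varepsilon}$ [Th.~\ref{th:planar}] & $(1-\varepsilon)\opt_k$ [Th.~\ref{th:max}] & size $2^{O(\tau^2)}$ [Th.~\ref{th:tss}] \\ \hline
$1$-planar & no $n^{1-\varepsilon}$ [Th.~\ref{th:planar}] & no $\opt_k/2$ [Th.~\ref{th:oneplanar}] & no size $f(\tau)$ [Th.~\ref{th:oneplanar}] \\ \hline
\end{tabular}}
\caption{Results for general thresholds and fixed $\varepsilon>0$. The algorithms run in polynomial time. The lower bounds exclude fpt-time, assuming $\fpt\ne\wone$ (Theorem~\ref{th:planar}) or $\fpt\ne\wP$ (Theorem~\ref{th:oneplanar}).}
\label{tab:results}
\end{table}

The main difficulty is that $k$ seeds can jointly start a wide wave of activations that no proper subset of them starts, and we cannot try all $n^k$ seed sets.
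We therefore keep only one seed set for each pair of vertices, namely one that activates some path between them.
This path may be unrelated to the path activated by the optimal solution.
However, if both paths avoid a connected region that contains the optimal seeds, then in the plane one is as good as the other for separating those seeds from the rest of the wave.
Lemma~\ref{lem:escape} turns this into an algorithm.
Two other ingredients are adapted from earlier work.
Paying for separating paths was used for planar directed Steiner trees by Friggstad and Mousavi~\cite{FM}.
Finding such paths by Sperner's lemma follows Pilipczuk and Siebertz~\cite{PS} and Dujmovi\'c \emph{et al.}~\cite{DJMMUW}.

Section~\ref{sec:prelim} contains definitions and two basic lemmas.
The lower bounds are proved in Section~\ref{sec:hard} and the algorithms are developed in Section~\ref{sec:algo}; the two sections are independent.
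Section~\ref{sec:concl} lists open questions.

\section{Preliminaries \& Basic Observations}\label{sec:prelim}

\paragraph{Graph terminology}
We write $G=(V,E)$ and $n=|V|$.
For $X\subseteq V$, the set $N[X]$ consists of $X$ and its neighbors.
A graph is \emph{$1$-planar} if it has a drawing in which each edge is crossed at most once.
In a tree decomposition $(T,(V_t)_{t\in T})$, the \emph{adhesion sets} are the sets $V_t\cap V_{t'}$ for adjacent $t,t'$.
The \emph{torso} at $t$ is $G[V_t]$ with each adhesion set at $t$ made into a clique.

\paragraph{Surfaces}
Surfaces are closed and connected, and embedded graphs may have loops and parallel edges.
We add closed walks as edge sets modulo~$2$.
In a cellularly embedded graph, a closed walk is \emph{null-homologous} if it is the sum of the boundaries of a set of faces.
There are then exactly two such sets, and they are complementary.
We use two standard facts~\cite{MT}.
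Cutting along a cycle that is not null-homologous and capping the holes gives a connected surface of smaller Euler genus.
If a graph embedded with Euler genus at most $g$ has a $K_{3,r}$ minor, then $r\le 2g+2$.

\paragraph{Parameterized complexity}
An algorithm runs in \emph{fpt-time} w.r.t.\ $k$ if it takes $f(k)\,n^{O(1)}$ steps for a computable~$f$.
For the classes $\fpt\subseteq\wone\subseteq\wP$ see, e.g.,~\cite{FGbook}.

\paragraph{Problems definition}
Let $\thr\colon V\to\mathbb N$.
For $S\subseteq V$, let $\sigma[S]$ be the smallest superset of $S$ that contains every vertex $v$ having at least $\thr(v)$ neighbors in it, and let $\sigma(S)=\sigma[S]\setminus S$.
The operator $\sigma[\cdot]$ is monotone, idempotent and computable in polynomial time.
A \emph{target set} is a set $S$ with $\sigma[S]=V$.

\problemopt{\maxcl}{A graph $G$, thresholds $\thr$, and an integer $1\le k\le n$.}{A set $S$ of at most $k$ seeds maximizing $|\sigma[S]|$.}

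\problemopt{\TSS}{A graph $G$ and thresholds $\thr$.}{A target set of minimum size.}

\noindent
The optimum values are denoted by $\opt_k$ and $\tau$.
In \maxop the objective is $|\sigma(S)|$.

\paragraph{Basic results}
An \emph{activation order} lists $\sigma[S]$, beginning with $S$, so that each later vertex $v$ is preceded by at least $\thr(v)$ of its neighbors.

\begin{lemma}\label{lem:local}
Let $A$ be an initial segment of an activation order of $\sigma[S]$, and let $X\subseteq A\setminus S$.
Then $X\subseteq\sigma[(N[X]\setminus X)\cap A]$.
\end{lemma}

\begin{proof}
The earlier neighbors of a vertex of $X$ lie in $X$ or in $(N[X]\setminus X)\cap A$.
The claim follows by induction along the order.
\end{proof}

The second lemma shrinks a target set by activating its own members.

\begin{lemma}\label{lem:compress}
Suppose that a procedure returns, for each nonempty $Z\subseteq V$, a set $Y$ with $|Y|\le b$ and $|\sigma[Y]\cap Z|\ge |Z|/N$.
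Then at most $n$ calls to it yield a target set of size at most $bN$.
\end{lemma}

\begin{proof}
Start with $Z=V$.
As long as $Z\neq\emptyset$ and the procedure returns a set $Y$ with $|\sigma[Y]\cap Z|>|Y|$, replace $Z$ by $(Z\setminus\sigma[Y])\cup Y$.
The new set is smaller and activates the old one, so it is again a target set.
At the end $|Z|/N\le b$.
\end{proof}

\section{Parameterized inapproximability}\label{sec:hard}

We describe both reductions with directed multigraphs and positive thresholds.
There, a vertex $v$ becomes active when at least $\thr(v)$ of its incoming arcs have an active tail.
To obtain an undirected instance, replace each arc $uv$ by the \emph{directed edge gadget} of~\cite{Chen,BCNS1}: a $4$-cycle $abcd$ with edges $ua$ and $cv$, where $c$ has threshold~$2$ and $a,b,d$ have threshold~$1$.
This preserves planarity.
The tail activates the whole gadget, so moving a seed from a gadget to its tail can only enlarge $\sigma[S]$.
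Once no gadget contains a seed, a gadget becomes active exactly when its tail does, and the two processes agree on the original vertices.

\paragraph{Basic reduction}
An instance of \GT consists of sets $T_{ij}\subseteq\{0,\dots,N-1\}^2$ for $1\le i,j\le d$.
The task is to choose $(a_{ij},b_{ij})\in T_{ij}$ with $a_{ij}=a_{i,j+1}$ and $b_{ij}=b_{i+1,j}$ whenever these are defined.
This is $\wone$-hard w.r.t.~$d$~\cite{Marx07,Cygan}.

As in~\cite{BS}, we pass through a planar flow problem.
Let $M=dN^2$.
Define a planar digraph $D$ with vertices $s,t,p_{ij},q_{ij}$ and the following arcs, each with a set of allowed values:
\begin{itemize}
\item $p_{ij}q_{ij}$, with the values $a+Nb$ for $(a,b)\in T_{ij}$;
\item $sp_{i1}$, $q_{ij}p_{i,j+1}$ and $q_{id}t$, with the values $0,1,\dots,N-1$;
\item $sp_{1j}$, $q_{ij}p_{i+1,j}$ and $q_{dj}t$, with the values $0,N,\dots,(N-1)N$;
\item $ts$, with the values $0,1,\dots,M$.
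\end{itemize}
Since $a+Nb$ determines $a$ and $b$, the instance has a solution if and only if $D$ has a circulation with allowed values.
The maximum degree of $D$ is $2d+1$.

\paragraph{Inapproximability results}
A reward that is released by a single vertex could be obtained by seeding that vertex.
We therefore test the circulation with a strip whose width exceeds the budget.

\begin{theorem}\label{th:planar}
Let $0<\varepsilon<1$.
Unless $\fpt=\wone$, neither \maxcl nor \maxop with general thresholds has an $n^{1-\varepsilon}$-approximation in fpt-time w.r.t.\ $k$ on planar graphs.
\end{theorem}

\begin{proof}
Let $k=3|E(D)|$ and $L=(2d+1)M+k+1$.

\emph{Selectors.}
A selector for an arc $e$ of $D$ has a \emph{front path} $f_{L+M}\to\dots\to f_1$ and a \emph{rear path} $r_{L+M}\to\dots\to r_1$.
For each allowed value $x$ of $e$, it has a \emph{choice vertex} with arcs to $f_{L+x}$ and $r_{L+M-x}$.
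All these vertices have threshold~$1$.
We draw the two paths on opposite sides of a rectangle, in opposite directions, with the choice vertices between them.
This drawing has no crossings.

Replace each arc $uu'$ of $D$ by three equally oriented copies of its selector in a row, with the front paths facing~$u'$.
Add arcs to $u$ from all rear vertices of the first copy, and arcs to $u'$ from all front vertices of the third.
Give each vertex $u$ of $D$ the threshold $L\deg_D(u)+M\deg_D^+(u)$, where $\deg^+_D$ is the out-degree.

\emph{The strip.}
Take a closed curve running closely around a spanning tree of $D$.
Push a small finger of it across each tree arc, and cut the curve open at one point.
The resulting simple curve crosses each arc exactly twice and passes next to each vertex of~$D$.
We let the two crossings separate the three selectors of the arc.

Thicken the curve into a grid with $w=k+1$ columns running along it.
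It has $2L+M$ rows at each crossing and $k+1$ rows at each vertex of $D$.
The vertex $(i,j)$ in row $i$ receives one arc from each of $(i,j\pm1)$ and two parallel arcs from $(i-1,j)$, where these exist.
Its threshold is $3$, except in the first row, where it is~$1$.
We also add \emph{trigger} arcs that enter the rows at their ends.
Each vertex of $D$ triggers its $k+1$ rows.
At a crossing, a front path faces one side of the strip and a rear path faces the other.
Number the rows there in the direction of increasing indices on the front path.
Then $f_i$ triggers the $i$th row and $r_i$ triggers the $(2L+M+1-i)$th row.

The rows built so far are the \emph{test rows}.
Append $Q$ \emph{reward rows} to the strip.
In these, $(i,j)$ receives one arc from $(i-1,j)$ and one from $(i-1,j+(-1)^i)$, if it exists, and its threshold is its in-degree.
The whole construction is planar.

\emph{Yes-instances.}
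Given a circulation, seed in each selector the choice vertex of the value $x$ of its arc.
This activates $L+x$ front vertices and $L+M-x$ rear vertices.
By conservation, every vertex of $D$ reaches its threshold.
So every test row has an active trigger, and the rows fill one after another.
All $Qw$ reward vertices become active.

\emph{No-instances.}
Take at most $k$ seeds, none in a gadget, and fix a column without seeds.
Suppose that this column is active in the last test row.
Outside the first row, a non-seed vertex of a test row needs the preceding vertex of its column.
So the column is active in all test rows.
In a test row without seeds, the first vertex to become active needs a trigger.

Every selector has a path that provides the only triggers of $L>k$ rows, so every selector contains an active vertex.
No arc enters a selector.
Hence each of the $k$ selectors contains exactly one seed, and there are no other seeds.
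It follows that all test rows have active triggers, and all vertices of $D$ are active.
Since $(\deg_D(u)-1)(L+M)<L\deg_D(u)$, every path facing a vertex $u$ of $D$ contains an active vertex.
Thus both paths of each selector contain active vertices, and all seeds are choice vertices.

Let $x_1(e),x_2(e),x_3(e)$ be the values chosen along the arc~$e$.
The rows at the crossings give $x_1(e)\ge x_2(e)\ge x_3(e)$.
The threshold of $u$ gives
\[
\sum_{e\text{ enters }u}x_3(e)\ \ge \sum_{e\text{ leaves }u}x_1(e).
\]
Summing over $u$ shows that all these inequalities are equalities.
We obtain a circulation, a contradiction.

So the fixed column is inactive in the last test row, and hence in all reward rows.
In reward rows without seeds, the inactive part widens alternately to the left and to the right, and it fills a row within $2w$ steps.
Therefore at most $(k+1)(2w+1)$ reward rows contain active vertices.

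Let $n_0\ge k$ be the number of vertices of the undirected instance without the reward rows, and set $Q=n_0^{\lceil 4/\varepsilon\rceil}$.
Then $n=\Theta(Qw)$.
For both objectives, the optimum is $\Omega(n)$ on yes-instances and $n_0+O(k^3)=O(n^{3\varepsilon/4})$ on no-instances.
For large $n$, an $n^{1-\varepsilon}$-approximation tells these apart.
\end{proof}

The next theorem is a consequence of~\cite[Theorem~2]{BCNS2}, which we use in the following form.
Unless $\fpt=\wP$, there is no computable $f$ and fpt-time algorithm that, given an instance with positive thresholds and an integer $k\ge\tau$, finds a target set of size at most $f(k)$.

\begin{theorem}\label{th:oneplanar}
Let $f$ be computable.
Unless $\fpt=\wP$, no fpt-time algorithm w.r.t.\ $k$ finds, on $1$-planar graphs with general thresholds, at most $f(k)$ seeds that activate at least $\opt_k/2$ vertices.
This holds even for instances with $\tau\le k$.
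In particular, no such algorithm finds a target set of size at most $f(k)$ on these instances.
\end{theorem}

\begin{proof}
Suppose that the algorithm exists.
Let $(G,\thr)$ be any instance with positive thresholds and $\tau\le k$, and let $\emptyset\neq Z\subseteq V$.
Replace each edge by two opposite arcs and draw the result in general position.
Subdivide the arcs with vertices of threshold~$1$ until each is crossed at most once, and insert the gadgets away from the crossings.
Let $n'$ be the number of vertices obtained.
Attach $8n'$ leaves of threshold~$1$ to each vertex of~$Z$.

The new instance is $1$-planar and has a target set of size at most~$k$.
The algorithm returns at most $f(k)$ seeds that activate at least $4n'|Z|$ vertices.
Each new vertex is activated by a single vertex of $V$, so we may move these seeds to $V$.
They then activate at least $(4n'|Z|-n')/(8n')\ge|Z|/4$ vertices of $Z$, also in~$G$.
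Lemma~\ref{lem:compress} now gives a target set of $G$ of size at most $4f(k)$ in fpt-time.
\end{proof}

\section{Graphs excluding a minor}\label{sec:algo}

This section proves the following theorem and derives the algorithms from it.

\begin{theorem}[Covering theorem]\label{th:cover}
For every graph $H$ there is a polynomial-time algorithm with the following property.
Given an $H$-minor-free graph $G$, arbitrary thresholds and $1\le k\le n$, it outputs a family $\Y$ of vertex sets, each of size $2^{O(k^2)}$.
For every $S\subseteq V$ with $|S|\le k$, there are $N=(2k)^{O(k)}$ sets $Y_1,\dots,Y_N\in\Y$ with
\[
\sigma[S]\subseteq\sigma[Y_1]\cup\dots\cup\sigma[Y_N].
\]
The hidden constants and the degree of the polynomial depend only on~$H$.
\end{theorem}

\subsection{Charts}

Fix $G$ and $\thr$.
We represent a part of $G$ on an embedded graph $\Gamma$, whose vertices we call \emph{nodes}.
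For planar $G$ with positive thresholds, the reader may take $\Gamma$ to be a triangulation containing $G$, with singleton bags, no hubs and no free vertices.
Larger bags and hubs will represent vortices.

\begin{definition}
A \emph{chart of type $(g,p,h)$} consists of
\begin{itemize}
\item a set $X_0\subseteq V$ of \emph{free} vertices, for which we write $\cl(Y)=\sigma[X_0\cup Y]$;
\item a multigraph $\Gamma$ with at least two nodes, cellularly embedded in a surface of Euler genus at most $g$, with all faces of length at most three;
\item a \emph{bag} $\beta(t)\subseteq V\setminus\cl(\emptyset)$ of size at most $h$ for each node~$t$;
\item at most $p$ nodes with empty bags, called \emph{hubs}.
\end{itemize}
A node is \emph{plain} if its bag is a single vertex that lies in no other bag.
We require:
\begin{enumerate}
\item[(C1)] for each vertex $x$ in a bag, the set $\Gamma_x=\{t: x\in\beta(t)\}$ of \emph{nodes of $x$} induces a connected subgraph;
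\item[(C2)] each node with a nonempty bag is plain or adjacent to a hub.
\end{enumerate}
\end{definition}

A set $Y\subseteq V$ \emph{activates} a node $t$ if $\beta(t)\subseteq\cl(Y)$.
Vertices $x,y$ that occur in bags \emph{touch} if $\Gamma_x\cup\Gamma_y$ induces a connected subgraph.
A \emph{cascade} is a sequence $A$ of distinct vertices that occur in bags, with the following property.
It begins with some vertices called its \emph{seeds}, and each later vertex $x$ satisfies
\[
x\in\cl(\{y\in A: y\text{ precedes and touches }x\}).
\]
As bags avoid $\cl(\emptyset)$, every non-seed is touched by an earlier vertex.
Initial segments of cascades are cascades.
Let $F(A)$ be the set of nodes whose bags meet~$A$.

To \emph{free} a set $Y$, we add it to $X_0$ and erase $\cl(Y)$ from all bags.
This preserves (C1) and (C2).
It turns a cascade $A$ into the cascade $A\setminus\cl(Y)$, without new seeds.

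\begin{lemma}\label{lem:shield}
Let $A$ be a cascade and let $D,Z$ be sets of nodes.
Suppose that every seed has a node outside $D$, and that $N[D]\cap F(A)\subseteq D\cup Z$.
If $Y$ activates $Z$, then $\cl(Y)$ contains every vertex of $A$ that has a node in~$D$.
\end{lemma}

\begin{proof}
We use induction along $A$.
Let $x\in A$ have a node in $D$.
If $\Gamma_x\not\subseteq D$, then the connected set $\Gamma_x\subseteq F(A)$ meets $Z$, so $x\in\cl(Y)$.
Otherwise $x$ is not a seed, and each earlier vertex touching $x$ has a node in $D\cup Z$.
All these vertices lie in $\cl(Y)$, and hence so does~$x$.
\end{proof}

\begin{lemma}\label{lem:cut}
Suppose that $Y$ activates a given cycle of $\Gamma$ that is not null-homologous.
Then one can compute in polynomial time a chart of type $(g-1,2p,h)$ with free set $X_0\cup Y$ in which $A\setminus\cl(Y)$ is a cascade, without new seeds, for every cascade $A$ of the original chart.
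\end{lemma}

\begin{proof}
Free $Y$, which empties the bags on the cycle.
Cut along the cycle, cap the holes and triangulate the caps by new edges.
Each node of the cycle becomes two nodes with empty bags, and both copies of a hub are hubs.
The remaining vertices have no nodes on the cycle.
Hence (C1) and (C2) still hold, and vertices that touched still touch.
\end{proof}

\subsection{Closed walks around a root}

A \emph{root system} consists of a set $W$ of at least two nodes and a \emph{root} $v\in W$, together with a path $P_w$ and a set $Y_w\subseteq V$ for each $w\in W$.
The path $P_w$ leads from $w$ to $v$ within $W$, and $Y_w$ activates it.
A cascade $A$ is \emph{rooted} if every seed has a node in $W$ and all nodes of $F(A)\setminus W$ are plain.

If $Y$ activates $v$, let $\rho(Y)$ be the set of nodes joined to $v$ by a path that $Y$ activates.
A family $\Y$ of such sets is \emph{flat} if, for all $Y,Y'\in\Y$, every cycle of $\Gamma[\rho(Y)\cup\rho(Y')]$ is null-homologous.
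On the sphere every family is flat.
In general, flatness can be tested on fundamental cycles by linear algebra over $\mathbb F_2$.
If the test fails, then Lemma~\ref{lem:cut} applies to some $Y\cup Y'$.

For this subsection, fix a root system and a rooted cascade $A$ with at most $k$ seeds, where $k\ge1$.
The algorithm does not know $A$, and the next constructions serve only the analysis.

\paragraph{Slitting the surface}
Choose a node in $W$ for each seed.
Starting from $v$, grow a tree $R$ by adding, for each chosen node $w$, the part of $P_w$ up to its first node in the current tree.
If this adds no edge, add one nontrivial path $P_w$.
So $R$ lies in $W$, consists of at most $k$ paths, and contains a node of every seed.

Slit the surface along $R$ and fill the slit with a new face $f_R$.
Its boundary is a cycle $C_0$ that runs along both sides of every edge of~$R$.
Call the new embedded graph $\Gamma'$.
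It projects onto $\Gamma$, and we identify its nodes outside $C_0$ with the nodes of $\Gamma$ outside~$R$.

A closed walk of $\Gamma'$ has $m$ \emph{blocks over $\Y$} if its cyclic sequence of nodes is divided into $m$ intervals, each of which projects into $\rho(Y)$ for some $Y\in\Y$.
We call $Y$ the \emph{set of the block}.
Adding a path to $R$ splits one block of the boundary walk and inserts another.
Hence $C_0$ has at most $2k+1$ blocks over $\Y_0=\{Y_w:w\in W\}$.

If $\Y$ is flat, then every closed walk $\omega$ with blocks over $\Y$ is null-homologous in~$\Gamma'$.
To see this, join the first node of each projected block to $v$ within the corresponding $\rho(Y)$.
This writes the projection of $\omega$ as a sum of closed walks, each within some $\rho(Y)\cup\rho(Y')$.
So the projection bounds a set of faces.
In $\Gamma'$, the boundary of these faces differs from $\omega$ by an even subgraph of $C_0$, which is empty or the boundary of~$f_R$.

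Let $[\omega]$ be the set of faces that has boundary $\omega$ and does not contain $f_R$.
For a node not on $\omega$, either all or none of its incident faces are in $[\omega]$.
In the first case the node is \emph{inside}~$\omega$.
We record three properties.
\begin{enumerate}
\item[(I1)] Every node is on or inside $C_0$. No node of $C_0$ is inside $\omega$. Every neighbor of a node inside $\omega$ is on or inside~$\omega$.
\item[(I2)] If $\omega$ is a sum of null-homologous closed walks, then each node inside $\omega$ is on or inside one of them.
\item[(I3)] If $Y$ is the union of the sets of the blocks of $\omega$, then $\cl(Y)$ contains every vertex of $A$ that has a node on or inside~$\omega$.
\end{enumerate}
The first two follow from the definition.
The third is Lemma~\ref{lem:shield}, with $D$ the set of nodes inside $\omega$ and $Z$ the projection of~$\omega$.

By (I3), our aim is to reduce the number of blocks to a constant.
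The \emph{distance} of two blocks of a cycle is their distance in the cyclic order of the blocks.
Two blocks are \emph{far apart} if their distance is at least five.

\begin{lemma}\label{lem:split}
\begin{enumerate}
\item[(a)] A closed walk with $m$ blocks is a sum of cycles that use only its nodes. Each of them has at most $m$ blocks, with sets among the original ones, and at most $m$ of them have more than two blocks.
\item[(b)] Let $C$ be a cycle with $m$ blocks. Suppose that a walk joins two blocks that are far apart, and that its interior consists of at most three blocks. Then $C$ is the sum of two closed walks with at most $m-1$ blocks each.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Split the walk at a repeated node into two closed walks.
This cuts the cyclic sequence in two places.
If one part contains both ends of a block, then these ends are consecutive in the new walk and form one block.
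So the parts have $m_1,m_2\le m$ blocks with $m_1+m_2\le m+2$.
The sum of $\max\{m_i-2,0\}$ over all current walks therefore never increases.
Repeat until no walk has a repeated node, and discard the walks whose edge set is empty modulo~$2$.

(b) Each of the two arcs of $C$ between the ends of the walk meets at most $m-4$ blocks.
Close each arc with the walk.
\end{proof}

\paragraph{Walls}
Let $C$ be a cycle with blocks over a flat family containing $\Y_0$.
A node is \emph{anchored} if it lies on $C$, or lies inside $C$ and belongs to $W$.
For $a$ on $C$, let $L_a$ be the path consisting of~$a$.
For any other anchored node $a$, follow $P_a$ in $\Gamma'$ until it first meets $C$, and call this path $L_a$.
By (I1), this happens no later than the arrival of $P_a$ at~$R$.
We call $L_a$ the \emph{wall} of $a$ and write $\lambda(a)$ for the block in which it ends.
A wall can serve as a single block.
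Different walls may cross each other arbitrarily.

We first treat the case in which the root system spans the chart.

\begin{lemma}\label{lem:sperner}
Suppose that $W$ contains all nodes and that $\Y_0$ is flat.
Then $A$ is contained in the union of $(2k)^{O(k)}$ sets $\cl(Y)$, where each $Y$ is a union of at most $23$ members of~$\Y_0$.
\end{lemma}

\begin{proof}
We claim that every cycle $C$ with $m\ge24$ blocks satisfies the hypothesis of Lemma~\ref{lem:split}(b).
Divide the blocks into three arcs of at least eight blocks each.
Every node $a$ on or inside $C$ is anchored.
Color it $1$, $2$ or $3$ according to the arc containing $\lambda(a)$.
Exactly one edge of $C$ joins the colors $1$ and~$2$.
Since $C$ is the sum of the boundaries of the faces in $[C]$, one of these faces has an odd number of such sides.
That face is a triangle with all three colors.
An interval of nine blocks cannot meet all three arcs.
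So the triangle has an edge $ab$ with $\lambda(a)$ and $\lambda(b)$ far apart.
The walls $L_a,L_b$ and this edge form the required walk.

Let $N(m)$ be the number of sets of the stated form that always suffice to cover the vertices of $A$ with a node on or inside a closed walk with at most $m$ blocks.
By (I3), $N(m)\le1$ for $m\le23$.
For larger $m$, apply Lemma~\ref{lem:split}(a) and~(I2).
The at most $m^2$ unions of two sets of blocks take care of the nodes on the walk and, by (I3), of all cycles with at most two blocks.
Each of the at most $m$ other cycles either has at most $23$ blocks or splits by the claim.
Thus $N(m)\le m^2+2m\max\{1,N(m-1)\}$.
Applying this to $C_0$ proves the lemma.
\end{proof}

Now let $W$ be arbitrary, so that the cascade may run far beyond it.
Put $c=4g+24$.
For a family $\Y$, let $\Y^+$ consist of all unions of between $1$ and $c$ members of $\Y$ and at most one bag.
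Starting from $\Y_0$, obtain $\Y_{i+1}$ from $\Y_i$ by the following rule.
\begin{quote}
For each pair $x,y$ of nodes, possibly equal, look for a set $Y\in\Y_i^+$ such that $\Gamma[\rho(Y)\setminus W]$ contains a path from $x$ to~$y$.
If there are such sets, add \emph{one} of them to the family.
\end{quote}
Let $\Y_*=\Y_{2k+1}$.
Each round adds at most $|V(\Gamma)|^2$ sets.
So $\Y_*$ and $\Y_*^+$ are computable in polynomial time for fixed $g$, and they do not depend on~$A$.

\begin{lemma}\label{lem:escape}
If $\Y_*$ is flat, then every node of $F(A)$ lies in $\rho(Y)$ for some $Y\in\Y_*^+$.
\end{lemma}

\begin{proof}
Suppose that $z\in F(A)$ lies in no such set.
Then $z\notin W$, and $z$ is on no closed walk with blocks over $\Y_*$.
We show, for $i=0,\dots,2k+1$, that $z$ is inside a closed walk with at most $2k+1-i$ blocks over $\Y_i$.
For $i=2k+1$ this is absurd.

For $i=0$ take $C_0$.
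Assume the statement for some $i\le2k$.
By Lemma~\ref{lem:split}(a) and (I2), we may assume that the walk is a cycle $C$.
Let $I$ be the set of nodes inside~$C$.

A \emph{blob} is a component of $\Gamma'[(F(A')\cap I)\setminus W]$ for some initial segment $A'$ of~$A$.
Its nodes are plain and hold non-seeds, so they are ordered as in~$A$.
A \emph{contact} of a blob is an anchored node adjacent to it.
Every node of $F(A')$ that is adjacent to the blob but outside it is a contact.
In particular, every blob has a contact, because its first vertex is touched by an earlier one.
A blob is \emph{wide} if it has contacts $a,b$ with $\lambda(a)$ and $\lambda(b)$ far apart, and \emph{narrow} otherwise.

\medskip\noindent\textbf{Claim.}
\emph{A narrow blob $K$ lies in $\rho(Y)$ for a union $Y$ of at most $2g+12$ members of~$\Y_i$.}

\smallskip
Let $A'$ be an initial segment that defines $K$, and let $B=F(A')\cap I$.
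Fix a contact $a_0$.
Let $C_{\rm near}$ consist of the at most nine blocks within distance four of $\lambda(a_0)$, and let $C_{\rm far}$ be the rest of~$C$.
Both are connected, except that $C_{\rm far}$ may be empty.
The walls of the contacts of $K$ avoid $K$ and end in $C_{\rm near}$.

For each contact, choose a final segment of its wall, containing at least the end on~$C$.
Let $Z$ be the set of nodes of these segments, and let $D$ be the component of $\Gamma'[B\setminus Z]$ that contains~$K$.
Call the choice \emph{good} if $D$ has no neighbor in $C_{\rm far}$.
Choosing the whole walls gives $D=K$, which is good.
Take a good choice of minimum total length, and let $t_1,\dots,t_r$ be the first nodes of its segments of positive length.

By minimality, $t_j$ lies on no other segment.
Moreover, there is a path from $K$ to $C_{\rm far}$ whose interior lies in $B$ and which meets $Z$ exactly in~$t_j$.
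The part of this path before $t_j$ lies in~$D$.
The part after $t_j$ avoids $D$, since otherwise $D$ would have a neighbor in $C_{\rm far}$.
If $r\geq1$, consider the three sets
\[
D,\qquad (C_{\rm near}\cup Z)\setminus\{t_1,\dots,t_r\},\qquad
C_{\rm far}\cup(\text{the parts after }t_1,\dots,t_r).
\]
They are disjoint and connected, they avoid $t_1,\dots,t_r$, and each is adjacent to every~$t_j$.
So $\Gamma'$ has a $K_{3,r}$ minor, and $r\le2g+2$.

Let $Y$ be the union of the sets of the blocks of $C_{\rm near}$, the sets $Y_a$ of the $r$ walls with a segment of positive length, and one member $Y'$ of $\Y_i$ with $a_0\in\rho(Y')$.
Then $Y$ activates $C_{\rm near}\cup Z$, and this set contains every node of $F(A')\setminus D$ adjacent to~$D$.
Apply Lemma~\ref{lem:shield} to $A'$.
As the nodes of $K\subseteq D$ are plain, $Y$ activates~$K$.
Since $K$ is connected and adjacent to $a_0$, it lies in $\rho(Y)$.
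This proves the claim.

\medskip
The node $z$ lies in a blob, which must be wide by the claim.
Choose an inclusion-minimal wide blob $K$, not necessarily containing $z$, and let $u$ be its last node.
The components of $K-u$ are blobs for the initial segment that ends just before the vertex of $u$.
Hence they are narrow.
Let $a,b$ be contacts of $K$ with $\lambda(a)$ and $\lambda(b)$ far apart, and let $x,y\in K$ be neighbors of $a,b$, respectively.

If $x\ne u$, let $U_x$ be the set that the claim provides for the component of $K-u$ containing~$x$.
If $x=u$, let $U_x$ be a member of $\Y_i$ with $a\in\rho(U_x)$.
Define $U_y$ in the same way.
Then $U=U_x\cup U_y\cup\beta(u)$ belongs to $\Y_i^+$, and $\rho(U)\setminus W$ contains a path from $x$ to~$y$.
Consequently, $\Y_{i+1}$ contains a set $Y$ such that $\rho(Y)\setminus W$ contains some path $Q$ from $x$ to~$y$.

The path $Q$ may leave $F(A)$ and may cross $C$.
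But it avoids $W$, hence $R$, so it is a path of~$\Gamma'$.
The walk formed by $L_a$, $Q$ and $L_b$ satisfies the hypothesis of Lemma~\ref{lem:split}(b).
So $C$ is the sum of two closed walks with fewer blocks over $\Y_{i+1}$.
Both are null-homologous by flatness, and $z$ is inside one of them by~(I2).
\end{proof}

\subsection{The covering theorem}

We find suitable root systems by following the order in which the growing parts of a cascade merge.

\begin{proposition}\label{prop:chart}
For fixed $g,p,h$, given a chart of type $(g,p,h)$ and $k\geq1$, one can compute a family of sets of size $2^{O(k^2)}$ in time polynomial in $k$ and the input size, with the following property.
Every cascade with at most $k$ seeds is contained in the union of $(2k)^{O(k)}$ sets $\cl(Y)$ with $Y$ in the family.
\end{proposition}

\begin{proof}
We use induction on $g$, for all $p$.
Suppose that we meet, in a chart of type $(g,p,h)$, a family of sets of size $2^{O(k^2)}$ that is not flat.
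Then we apply Lemma~\ref{lem:cut} with the union $Y$ of two of its members, and recurse.
We output $Y$ and the union of $Y$ with each set returned.
This proves the proposition for that chart.
We refer to this step as \emph{cutting}.
It never occurs when $g=0$.

A \emph{cluster} of a cascade $A$ is a component of the subgraph of $\Gamma$ induced by $F(A)$ and the hubs.
The vertices of $A$ with nodes in a cluster $D$ form a cascade $A_D$.
The \emph{weight} of $D$ is the number of its hubs plus the number of seeds of $A_D$.
A nonempty cascade has a seed, so all weights are positive.
For cascades with at most $k$ seeds, which are the only ones we consider, the weights sum to at most $\kappa=k+p$.

\smallskip
\emph{Step 1: connecting the nodes of a cluster.}
For $j=0,\dots,\kappa$ we compute a table $\mathcal T_j$.
For some pairs of nodes, it stores a path between them and a set of size at most $s_j$ that activates this path.
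We maintain the following invariant.
\begin{quote}
Any two nodes in a cluster of weight at most $j$, of any cascade, have an entry in $\mathcal T_j$.
\end{quote}
Let $\mathcal T_0$ be empty and $s_0=2h$.

Given $\mathcal T_j$, call an edge of $\Gamma$ or a subpath of a stored path a \emph{link}.
Each link is activated by a known set of size at most $s_j$.
Put $q=3p+3$.
For a node $v$, let $W_j(v)$ be the set of nodes reachable from $v$ by at most $q$ consecutive links.
All nodes on these links lie in $W_j(v)$ as well.
So we obtain a root system on $W_j(v)$ with root $v$ and $|Y_w|\le qs_j$.

For every $v$, compute the family $\Y_*$ of this root system.
If one of these families is not flat, we finish by cutting.
Otherwise we extend $\mathcal T_j$ to $\mathcal T_{j+1}$ as follows.
If a pair $a,b$ has no entry, and $a\in\rho(Y)$ and $b\in\rho(Y')$ for some root $v$ and some $Y,Y'\in\Y_*^+$, then we store $Y\cup Y'$ and a path from $a$ to $b$ that it activates.
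We may take $s_{j+1}=2(c+1)^{2k+2}qs_j$, so that $s_\kappa=2^{O(k^2)}$.

To verify the invariant, let $D$ be a cluster of weight $j+1$.
By Lemma~\ref{lem:escape}, it suffices to find $v$ such that $W_j(v)$ contains the hubs of $D$ and $A_D$ is rooted.
If $A_D$ is empty, then $D$ consists of at most $p$ hubs, and any $v\in D$ works.

Otherwise, take the shortest initial segment of $A_D$ that contains all its seeds and has a cluster containing the nodes of all these seeds and all hubs of~$D$.
Let $x$ be the last vertex of this segment.
Call the clusters of the segment without $x$ that lie in $D$ the \emph{old} clusters.
Each has weight at most $j$: either $x$ is a seed, or there are at least two old clusters by minimality.
Each old cluster meets or is adjacent to $\Gamma_x$, since adding $\Gamma_x$ joins them all to it.

Choose $v\in\Gamma_x$.
If $|\Gamma_x|>1$, then every node of $\Gamma_x$ is adjacent to a hub by~(C2).
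In the subgraph induced by $\Gamma_x$ and the hubs, a shortest path has at most three nodes in the closed neighborhood of each hub.
So in all cases, every node of $\Gamma_x$ is within $3p$ edges of~$v$.
One more edge reaches each old cluster, and one stored path then reaches any node of it.
Hence all hubs of $D$, and a node of each seed of $A_D$, are within $3p+2$ links of~$v$.
By (C2), the nodes of $F(A_D)$ that are not plain are within $q$ links.
Thus $A_D$ is rooted, and the invariant holds.

\smallskip
\emph{Step 2: covering a cluster.}
For each node $v$ we build a chart of type $(g,p,h)$ on the node set $W=W_\kappa(v)$.
Keep in the bags only the vertices $x$ with $N[\Gamma_x]\subseteq W$, and keep only the hubs in~$W$.
Then, as long as some node is outside $W$, contract an edge between such a node and a node of $W$, which keeps its bag.
The embedding stays cellular, faces do not grow, and edges within $W$ survive.
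Conditions (C1) and (C2) hold by the choice of the vertices kept.

The root system on $W$ spans the new chart.
If $\Y_0$ is flat in the new chart, we output all unions of at most $23$ of its members.
Otherwise we treat the new chart by cutting.
By Lemma~\ref{lem:sperner} or by induction, each cascade of the new chart is covered by $(2k)^{O(k)}$ sets $\cl(Y)$ with $Y$ in the output.

Now let $D$ be a cluster of a cascade $A$, and let $v\in D$.
By Step~1, $N[D]\subseteq W_\kappa(v)$.
So $A_D$ is a cascade of the chart built for~$v$.
Since $A$ has at most $\kappa$ clusters, it is covered as claimed.

The recursion has depth at most $g$.
Each call takes polynomial time and makes at most $|V(\Gamma)|$ recursive calls, on charts with at most $2|V(\Gamma)|$ nodes.
So the total time is polynomial.
\end{proof}

We now use the structure theorem of Robertson and Seymour~\cite{RS} in its algorithmic form~\cite{DHK,GKR}.
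A graph is \emph{$h$-almost embeddable} if, after deleting at most $h$ \emph{apices}, it is a union $G_0\cup G_1\cup\dots\cup G_p$ with $p\le h$ and the following properties.
\begin{itemize}
\item $G_0$ is embedded in a surface of Euler genus at most $h$, and the \emph{vortices} $G_1,\dots,G_p$ are pairwise disjoint.
\item There are disjoint closed discs $\Delta_1,\dots,\Delta_p$ whose interiors avoid $G_0$, and the boundary of $\Delta_i$ meets $G_0$ exactly in $V(G_0)\cap V(G_i)$.
\item These common vertices can be listed as $u_1,\dots,u_\ell$ in their order around $\Delta_i$ so that $G_i$ has a path decomposition $B_1,\dots,B_\ell$ with $u_j\in B_j$ and $|B_j|\le h$.
\end{itemize}
The theorem states that for every $H$ there is an $h\geq1$ such that every $H$-minor-free graph has a tree decomposition with adhesion sets of size at most $h$ and $h$-almost embeddable torsos.
For fixed $H$, the decomposition and the structure of each torso can be computed in polynomial time.

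\begin{proof}[Proof of Theorem~\ref{th:cover}]
Compute such a decomposition $(T,(V_t)_{t\in T})$.
For each torso we build a chart of type $(h,h,h)$, starting from $G_0$.
In each disc, draw the path $u_1\dots u_\ell$ and a hub adjacent to all its nodes, and put $\beta(u_j)=B_j$.
Every other vertex $u$ of $G_0$ gets the bag $\{u\}$.
If there are fewer than two nodes, add nodes with empty bags.
Add edges to make the embedding cellular with faces of length at most three.
Finally, free the apices.
Conditions (C1) and (C2) hold, and any two remaining vertices that are adjacent in the torso touch.

Apply Proposition~\ref{prop:chart} to each chart with the parameter $hk$, and add the apices of the torso to each set returned.
Include the set of apices itself as well.
Let $\mathcal Z$ be the collection of all these sets, over all torsos.
We output the family $\Y$ of all unions of at most $2h$ members of~$\mathcal Z$.

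Fix $S$, without loss of generality nonempty, and an activation order of $\sigma[S]$.
We first show that for each $t\in T$, the set $\sigma[S]\cap V_t$ is covered by $(2k)^{O(k)}$ sets $\sigma[Z]$ with $Z\in\mathcal Z$.
A \emph{branch} is the set of vertices that occur only in the parts $V_{t'}$ of one component of $T-t$.
Its outside neighbors lie in one adhesion set at~$t$.
Let $S_t$ consist of $S\cap V_t$ and the adhesion sets of all branches that meet~$S$.
Then $|S_t|\le hk$.
List $S_t$, followed by the rest of $\sigma[S]\cap V_t$ in the activation order.

Let $x\notin S_t$ be in this list.
Suppose that $x$ has a neighbor $y$ in a branch that is activated before~$x$.
Then $x$ lies in the adhesion set of this branch, so the branch has no seed.
By Lemma~\ref{lem:local}, $y$ is activated by those vertices of the adhesion set that are activated before $x$.
These are neighbors of $x$ in the torso.
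It follows that $x$ is activated by its torso neighbors that precede it in the list.
After removing $\cl(\emptyset)$, the list is therefore a cascade with at most $hk$ seeds, and Proposition~\ref{prop:chart} gives the cover.

Now root $T$.
For each seed, mark one $t$ whose part $V_t$ contains it, and then mark the least common ancestor of every two marked elements.
At most $2k$ elements of $T$ are marked, and each component of the unmarked forest has at most two marked neighbors.
Let $U$ be the set of vertices of $\sigma[S]$ in marked parts.
By the above, there is a subfamily $\mathcal Z'\subseteq\mathcal Z$ of size $(2k)^{O(k)}$ such that the sets $\sigma[Z]$ with $Z\in\mathcal Z'$ cover~$U$.

A vertex $z\in\sigma[S]\setminus U$ occurs only in the parts of one unmarked component.
The vertices that occur only there include no seed, and their outside neighbors lie in at most two adhesion sets, which are contained in marked parts.
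By Lemma~\ref{lem:local}, $z$ is activated by at most $2h$ vertices of~$U$.
Hence $z\in\sigma[Y]$ for a union $Y$ of at most $2h$ members of $\mathcal Z'$.
There are $(2k)^{O(k)}$ such unions.
\end{proof}

\subsection{Approximation algorithms}

In this subsection $H$ is fixed, the input graph is $H$-minor-free, and the thresholds are arbitrary.

\begin{theorem}\label{th:max}
On $H$-minor-free graphs, given $k$ and $0<\varepsilon\le1/2$, one can find in polynomial time a set $S'$ of $2^{O(k^2)}\log(1/\varepsilon)$ seeds with $|\sigma[S']|\ge(1-\varepsilon)\opt_k$.
In particular, $2^{O(k^2)}\log(n+1)$ seeds suffice to obtain $|\sigma[S']|\ge\opt_k$.
\end{theorem}

\begin{proof}
Take $\Y$ and $N$ from Theorem~\ref{th:cover}, and run the greedy algorithm for maximum coverage on the sets $\sigma[Y]$ with $Y\in\Y$.
Some $N$ of these sets cover at least $\opt_k$ vertices.
So each greedy step closes at least a $1/N$ fraction of the remaining gap to $\opt_k$.
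Stop after $\lceil N\ln(1/\varepsilon)\rceil$ steps, or earlier if no set covers a new vertex.
There are at most $n$ steps.
The union $S'$ of the chosen sets $Y$ activates all covered vertices.
For the last statement take $\varepsilon=1/(n+1)$.
\end{proof}

The guarantee carries over to the open objective if we allow fpt-time.

\begin{corollary}
On $H$-minor-free graphs, for $0<\varepsilon\le 1/2$, one can find in fpt-time w.r.t.\ $k+\lceil1/\varepsilon\rceil$ a set $S'$ of $2^{O(k^2)}\log(1/\varepsilon)$ seeds such that $|\sigma(S')|$ is at least $1-\varepsilon$ times the optimum of \maxop.
\end{corollary}

\begin{proof}
Let $\ell^*\le\opt_k$ be this optimum.
Apply Theorem~\ref{th:max} with $\varepsilon/2$, and let $b$ be its bound on $|S'|$.
If $\ell^*\ge2b/\varepsilon$, then $|\sigma(S')|\ge(1-\varepsilon/2)\ell^*-b\ge(1-\varepsilon)\ell^*$.

For each $\ell\le2b/\varepsilon$, we also decide whether $\ell^*\ge\ell$.
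This asks for at most $k$ seeds and $\ell$ further vertices that form the beginning of an activation order.
With unary predicates for the threshold values up to $k+\ell$, it is a first-order sentence whose length depends only on $k+\ell$.
On $H$-minor-free graphs it can be decided in fpt-time~\cite{FG}, and a witness is found by fixing the variables one at a time.
Return the best set obtained.
\end{proof}

For \TSS, Lemma~\ref{lem:compress} removes the logarithmic factor of Theorem~\ref{th:max}.

\begin{theorem}\label{th:tss}
On $H$-minor-free graphs, one can find in polynomial time a target set of size $2^{O(\tau^2)}$.
\end{theorem}

\begin{proof}
Return the empty set if it is a target set.
Otherwise, for each $k=1,\dots,n$, compute the family $\Y$ of Theorem~\ref{th:cover}.
Run the loop in the proof of Lemma~\ref{lem:compress} with the procedure that returns a set $Y\in\Y$ maximizing $|\sigma[Y]\cap Z|$.
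Each run ends with a target set, and we keep the smallest.
For $k=\tau$, some $N$ of the sets $\sigma[Y]$ cover $V$, so the procedure covers at least $|Z|/N$ vertices of~$Z$.
That run gives a target set of size at most $N\cdot2^{O(\tau^2)}=2^{O(\tau^2)}$.
\end{proof}

The argument of~\cite[Lemma~2]{BCNS1} converts this into a ratio that grows arbitrarily slowly with~$n$.

\begin{corollary}
Let $r\colon\mathbb N\to\mathbb N$ be computable, positive, nondecreasing and unbounded.
On $H$-minor-free graphs, \TSS is $r(n)$-approximable in fpt-time w.r.t.~$\tau$.
\end{corollary}

\begin{proof}
If the target set of Theorem~\ref{th:tss} has size at most $r(n)$, return it.
Otherwise $r(n)<2^{O(\tau^2)}$.
Then $n$ is bounded by a computable function of $\tau$, and we try all vertex sets.
\end{proof}

\section{Conclusions}\label{sec:concl}

On every proper minor-closed class and for arbitrary thresholds, the spread of $k$ seeds can be nearly matched in polynomial time by a number of seeds that does not depend on the size of the network.
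Under standard assumptions, this is impossible without extra seeds on planar graphs, and impossible even with them on $1$-planar graphs.
The proofs of Theorems~\ref{th:cover}, \ref{th:max} and~\ref{th:tss} use only that activation is monotone, local and computable in polynomial time.
They therefore also apply when each vertex follows an arbitrary efficiently computable monotone rule on its neighbors, which includes weighted and directed influence.

The algorithms are not practical: the degree of the polynomial is large, and the bound $2^{O(k^2)}$ says something only for $k=O(\sqrt{\log n})$.
We have no evidence that this bound is tight, since Theorem~\ref{th:planar} only shows that $k$ seeds are not enough.
Do $k^{O(1)}$ seeds suffice, or even $O(k)$?
It would also be interesting to know whether Theorem~\ref{th:planar} holds for thresholds at most two, and whether the planar problems can be solved exactly in time $f(k)\,n^{O(\sqrt k)}$.

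\end{document}
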